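\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\title{List relaxations and an almost-linear time algorithm for minimum cost multiflow problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce list relaxations, sparse linear programs for minimum cost free multiflow in which each node carries flow of only a few terminals. We prove an approximate optimality criterion for them in terms of cycles in an auxiliary graph, and give a barrier method that discovers suitable lists while keeping every list of subpolynomial size. Hirai solved the minimum cost free multiflow problem and its node-demand generalization in $O(n\log(nAC)\,{\rm MF}(kn,km))$ time. Here $n,m,k$ count the nodes, edges and terminals, $A$ is the largest cost, $C$ is the total capacity, and ${\rm MF}$ is the time of a maximum flow computation. We find half-integral optimal solutions of the same problems deterministically in $m^{1+o(1)}\log^2(nAC)$ time. For polynomially bounded data this is almost linear in the input size, for any number of terminals.
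\end{abstract}

\section{Introduction}
A {\em free multiflow} (Lov\'asz~\cite{Lov76}, Cherkassky~\cite{Cher77}) in an undirected network is a fractional packing of paths that join arbitrary pairs of distinct terminals. Let each edge $e$ have a capacity $c(e)$ and a cost $a(e)$. One may ask for a cheapest multiflow of maximum value (Karzanov~\cite{Kar79}) or, more generally, for a cheapest multiflow that sends at least a given amount $r(s)$ out of each terminal $s$ (Fukunaga~\cite{Fuk}). The dual problem places each node $i$ at a point $p_i$ of a star with one leg per terminal, and maximizes
\begin{equation}\label{eq:h}
h(p):=\sum_{s\in S}r(s)|p_s|-\sum_{ij\in E}c(ij)\bigl(D(p_i,p_j)-a(ij)\bigr)^+ .
\end{equation}
Here $D$ is the metric of the star and $|\cdot|$ is the distance from its center. With two terminals the star is a line, and we have ordinary minimum cost flow.

Let us recall the earlier algorithms. Karzanov~\cite{Kar79,Kar94} proved half-integrality for the maximum value version, and obtained a strongly polynomial algorithm through general linear programming. Goldberg and Karzanov~\cite{GK97} gave combinatorial scaling algorithms. Fukunaga~\cite{Fuk} extended half-integrality to node-demands. Hirai~\cite[Theorem 3.5]{Hir} used the discrete convexity of (\ref{eq:h}) to solve both versions in $O(n\log(nAC)\,{\rm MF}(kn,km))$ time. Hirai and Ikeda~\cite{HI1,HI2} treated node-capacitated generalizations, with larger running times.

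Since then, single-commodity minimum cost flow has been solved in almost-linear time~\cite{CKLPPS,BCK}, and a recent preprint of Wice~\cite{Wice} gives near-linear expected time. Even with these subroutines, Hirai's bound is at least of order $knm$. Without costs, the multiflow problem reduces to $O(\log k)$ maximum flows~\cite{IKN}. With costs, we know of no earlier almost-linear bound, even for $k=3$.

We give a deterministic algorithm with running time $m^{1+o(1)}\log^2(nAC)$ for all problems covered by Hirai's theorem (Theorem~\ref{thm:main}). There are two obstacles. (1)~The natural linear program has one copy of the network per terminal, and so is too large to write down. (2)~The copies share the capacities, so the program is not a network flow problem.

Our first group of results removes these obstacles for polynomially bounded data. A {\em list relaxation} keeps only some of the copies at each node. To deal with (2), we show that two kinds of local improvement suffice: augmentation along a cycle of a double cover, and sliding the point at which the two halves of a path meet. To deal with (1), we write the terminals as words, and attach to each node a few variables, called {\em sensors}, that tell which words its neighbors need. Whenever a sensor changes noticeably we extend the lists and increase its weight in the barrier function. The progress that caused the change pays for both. As weights grow geometrically, this happens only $m^{o(1)}$ times at each node. Our second group of results recovers the multiflow, and reduces arbitrary integer data to polynomially bounded data.

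Several ingredients come from earlier work. The dual problem and the double covering network are due to Karzanov~\cite{Kar94} and Hirai~\cite{Hir}, and signed coordinates on a star appear in~\cite{HI2}. Descent along minimum ratio cycles with a power barrier is due to Chen et al.~\cite{CKLPPS}, who also combine it with cost and capacity scaling. Van den Brand, Liu and Sidford~\cite{BLS} observed that this method tolerates new variables, and we use the data structure of~\cite{CKLMP} to run it. Increasing barrier weights is an idea of M\k{a}dry~\cite{Mad}. Separating terminals by their digits is familiar from the isolating cuts lemma~\cite{LP,AKT}.

Section~\ref{sec:list} treats list relaxations, and Section~\ref{sec:mf} treats multiflows.

\paragraph{Notation.}
A {\em network} has a node set $V$, an edge set $E$, terminals $S\subseteq V$, positive integer capacities $c$, and nonnegative integer costs $a$ and demands $r$. It has no loops or isolated nodes. Put $n:=|V|$, $m:=|E|$, $k:=|S|\ge2$, $A:=\max(1,\max_e a(e))$ and $C:=c(E)$. The set of edges leaving $X\subseteq V$ is $\delta X$. We write $(t)^+$ for $\max(t,0)$, $[\,\cdot\,]$ for the indicator of a statement, and $\one_\kappa$ for a unit vector. Running times count arithmetic operations on numbers of $O(\log AC)+\log^{O(1)}m$ bits.

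\section{List relaxations}\label{sec:list}
Section~\ref{sub:pre} collects the known results that we use. Section~\ref{sub:relax} defines list relaxations and states their optimality criterion (Theorem~\ref{thm:cert}). Section~\ref{sub:alg} gives the barrier algorithm and its guarantees (Theorems~\ref{thm:alg} and~\ref{thm:dual}). The proofs are in Section~\ref{sub:proofs}.

\subsection{Preliminaries on potentials and flow algorithms}\label{sub:pre}
The star $\cT$ consists of half-lines $\cT_s$ $(s\in S)$, its {\em legs}, with a common end $0$. Put $\hgt_s(q):=|q|$ if $q\in\cT_s$, and $\hgt_s(q):=-|q|$ otherwise. This function is $1$-Lipschitz. A {\em potential} is a point $p\in\cT^V$ with $p_s\in\cT_s$ for all $s\in S$. It is {\em half-integral} if all $2|p_i|$ are integers. We consider the following problem.
\begin{description}
\item[(D)] Maximize $h(p)$ over all potentials $p$.
\end{description}
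Throughout this section we assume the cut condition
\begin{equation}\label{eq:cut}
c(\delta X)\ge r(s)\qquad(s\in S,\ X\subseteq V,\ X\cap S=\{s\}).
\end{equation}
\begin{Lem}[{\cite[Proposition 3.6 and Lemma 3.12]{Hir}}]\label{lem:range}
Problem {\rm (D)} has a half-integral optimal potential with $|p_i|\le nA$ for all $i$.
\end{Lem}
Thus the optimal value $\OPT$ is a nonnegative multiple of $1/2$.

\begin{Thm}[\cite{BCK,HJS}]\label{thm:flow}
Consider a digraph with $N$ arcs, integer capacities and demands of absolute value at most $U$, and integer costs of absolute value at most $U'$, where $U,U'\ge2$. An integral minimum cost flow can be found deterministically in $N^{1+o(1)}\log U\log U'$ time. If there is no negative cycle, single-source distances can be found deterministically in $N^{1+o(1)}\log U'$ time.
\end{Thm}

Let $H$ be a digraph in which each arc $\alpha$ has a length $\len(\alpha)>0$ and a gradient $\grad(\alpha)$. A circulation $\Delta$ in $H$ may have entries of either sign. Put $\len(\Delta):=\sum_\alpha\len(\alpha)|\Delta(\alpha)|$ and $\grad(\Delta):=\sum_\alpha\grad(\alpha)\Delta(\alpha)$. We call $H$ {\em balanced} if $\grad(\Delta)\ge-\len(\Delta)/3$ for every circulation $\Delta$.

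\begin{Thm}[{\cite[Section 3]{CKLMP}}]\label{thm:ds}
There are a nondecreasing function $\tau(N)=N^{o(1)}$ with $\tau\ge1$ and a deterministic data structure with the following properties. It receives $\Gamma,\vartheta>0$ and a changing digraph $H$ that never has more than $N$ nodes and arcs, all numbers having $\log^{O(1)}N$ bits. It implicitly keeps a circulation $\varphi$, initially zero, under two operations.
\begin{description}
\item[Update:] Insert an arc $\alpha$, or give an arc $\alpha$ a new length and gradient. Return $\varphi(\alpha)$.
\item[Push:] Either declare correctly that $H$ is balanced, or add to $\varphi$ a circulation $\Delta$ with $\grad(\Delta)\le-\Gamma$ and $\len(\Delta)\le\tau(N)\Gamma$, and return the values of $\varphi$ on some arcs.
\end{description}
After each operation every arc satisfies $\len(\alpha)|\varphi(\alpha)-\bar\varphi(\alpha)|\le\vartheta$, where $\bar\varphi(\alpha)$ is the value last returned for $\alpha$ (initially zero). Any $T$ operations take $(N+T+T\Gamma/\vartheta)\tau(N)$ time.
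\end{Thm}
This is the fully dynamic minimum ratio cycle structure of~\cite{CKLMP} together with its flow maintenance, stated for the threshold $1/3$. The structure represents an $N^{o(1)}$-approximate minimum ratio cycle by a few arcs and forest paths. Dynamic trees then add flow to the cycle and detect the arcs whose flow has changed, as in~\cite{CKLPPS}.

\subsection{List relaxations and their optimality criterion}\label{sub:relax}
Let $\ell:=\lceil\sqrt{\log_2k}\,\rceil$. Let $\Sigma$ be the set of words of length $\ell$ over the {\em letters} $1,\dots,2^\ell$. Then $2^\ell=m^{o(1)}$ and $k\le|\Sigma|\le k^4$. We identify $S$ with a subset of $\Sigma$ and call the words {\em labels}. The letter of $s$ in position $b$ is $s_b$.

Each node $i$ has a {\em list} $L_i\subseteq\Sigma$. Every list contains all constant words, and $s\in L_s$ for $s\in S$. We use the following nonnegative variables, where $b$ ranges over the positions and $\Pi$ over the two-element sets of letters:
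\begin{itemize}
\item {\em flow variables} $\psi^s_{ij},\psi^s_{ji}$ $(ij\in E,\ s\in L_i\cap L_j)$ and {\em slack variables} $\sigma_e$ $(e\in E)$;
\item {\em supply variables} $\chi^s_i$ $(s\in L_i)$ and $\rho_s$ $(s\in S)$;
\item {\em meeting variables} $\xi_i^{s,b}$ $(s\in L_i)$, $\eta_i^{b,\Pi}$ and $\zeta_i^{b,\Pi}$.
\end{itemize}
The vector of all variables is $z=(z_\kappa)$. With $M:=nA$, the {\em list relaxation} minimizes
\[
\cost(z):=\sum a(ij)\psi^s_{ij}+M\sum\chi_i^s
\]
subject to
\begin{align}
\sum_s(\psi^s_{ij}+\psi^s_{ji})+\sigma_{ij}&=c(ij)&&(ij\in E),\label{eq:cap}\\
\sum_j(\psi^s_{ij}-\psi^s_{ji})+\sum_b\xi_i^{s,b}-\chi_i^s-[i=s]\rho_s&=[i=s]r(s)&&(i\in V,\ s\in L_i),\label{eq:lab}\\
\sum_{\Pi\ni x}(\eta_i^{b,\Pi}+\zeta_i^{b,\Pi})-\sum_{s\in L_i:\,s_b=x}\xi_i^{s,b}&=0&&(\text{all } i,b\text{ and letters }x).\label{eq:let}
\end{align}
An $(s,t)$-path is thus cut at a node into two halves, labeled $s$ and $t$ and directed toward that node. There they certify $s\ne t$ by showing different letters in some position. The variables $\chi$ supply any listed label at cost $M$. The variables $\eta$ and $\zeta$ have identical columns, and we call the $\eta$'s {\em sensors}.

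\begin{Lem}\label{lem:weak}
Every feasible $z$ satisfies $\cost(z)\ge\OPT$, and $z_\kappa\le C+\cost(z)$ for all $\kappa$.
\end{Lem}

Let $\mathsf B$ be the coefficient matrix of (\ref{eq:lab}) and (\ref{eq:let}). We define the {\em move graph} $H$. Its nodes are vectors indexed by the rows of $\mathsf B$: the zero vector, the signed unit vectors, and $u_i^{st}:=\one_{(i,s)}+\one_{(i,t)}$ for distinct $s,t\in L_i$. Each arc $\alpha$ carries a vector $v_\alpha$ indexed by the variables. There are three kinds of arcs.
\begin{description}
\item[Basic arcs:] Let $v=\one_\kappa$ for a supply or meeting variable $\kappa$, or $v=\one_\kappa-\one_{\sigma_e}$ for a flow variable $\kappa$ on edge $e$. Write $\mathsf Bv=u-u'$, where each of $u,u'$ is zero or a signed unit vector. The arcs $u\to u'$ and $-u'\to-u$ both carry $v$.
\item[Slides:] For each orientation $(i,j)$ of an edge and each ordered pair of distinct $s,t\in L_i\cap L_j$, an arc $u_i^{st}\to u_j^{st}$ carries $\one_{\psi^s_{ij}}-\one_{\psi^t_{ji}}$.
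\item[Junctions:] For $s,t\in L_i$, a position $b$ with $s_b\ne t_b$, and $\kappa\in\{\eta_i^{b,\{s_b,t_b\}},\zeta_i^{b,\{s_b,t_b\}}\}$, an arc $u_i^{st}\to0$ carries $\one_{\xi_i^{s,b}}+\one_{\xi_i^{t,b}}+\one_\kappa$.
\end{description}
In each case adding $v_\alpha$ preserves (\ref{eq:cap}), and $\mathsf Bv_\alpha$ is the tail of $\alpha$ minus its head. Hence adding $\sum_\alpha\Delta(\alpha)v_\alpha$ to $z$ preserves all equations whenever $\Delta$ is a circulation.

Give each variable a {\em price} $\beta_\kappa>0$, and put
\[
\grad(\alpha):=\cost(v_\alpha)-\beta\cdot v_\alpha,\qquad \len(\alpha):=\sum_\kappa\beta_\kappa|(v_\alpha)_\kappa| .
\]
\begin{Def}
Let $\Pi_{i,b}$ be the set $\Pi$ for which the sensor $\eta_i^{b,\Pi}$ has the least price, with ties broken by a fixed order. Let $K_i:=\Pi_{i,1}\times\dots\times\Pi_{i,\ell}$, a set of $2^\ell$ labels. The lists are {\em closed} if $K_i\subseteq L_j$ whenever $j$ is a neighbor of $i$.
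\end{Def}

\begin{Thm}[Optimality criterion]\label{thm:cert}
Suppose that the lists are closed and $H$ is balanced. Then one shortest path computation on a graph of the size of $H$ gives a potential $p$ such that $|p_i|\le M$ for all $i$, and
\[
\cost(z)-h(p)\le8\,\beta\cdot z\qquad\text{for every feasible }z.
\]
\end{Thm}
The lists do not appear in $h$. So the theorem certifies near-optimality in (D) itself, although most labels may be absent from most nodes.

\subsection{Weighted barrier algorithm}\label{sub:alg}
Here we assume that all degrees are at most $3$, that $A,C\le m^{O(1)}$, and that $m$ exceeds a suitable constant. For a sufficiently large constant $c_1$, put
\[
\Lambda:=\lceil c_1\log_2m\rceil,\quad\nu:=\frac1\Lambda,\quad\varepsilon:=2^{-\Lambda},\quad\theta:=\frac1{20\tau(m^2)},\quad\gamma:=\frac{\theta^2\nu}{16},\quad W:=\frac{70\,\ell\,2^\ell}{\gamma}.
\]
Note that $1/\gamma$ and $W$ are $m^{o(1)}$. Each variable has a {\em weight} $w_\kappa$. Sensors start with weight $W$, and all other variables always have weight $1$. The algorithm keeps a positive feasible $z$ and a parameter $\mu>0$. We measure its progress by
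\[
\Phi:=\frac{\cost(z)-\OPT}{\mu}+\sum_\kappa w_\kappa z_\kappa^{-\nu}.
\]

\paragraph{Inserting a label.}
To {\em discard} an amount $\varepsilon'$ of label $s$ at node $i$ in position $b$, choose a constant word $t$ with $t_b\neq s_b$, and add $\varepsilon'$ to $\xi_i^{s,b}$, $\xi_i^{t,b}$, $\zeta_i^{b,\{s_b,t_b\}}$ and $\chi_i^t$. This raises the left side of row $(i,s)$ of (\ref{eq:lab}) by $\varepsilon'$ and affects no other row.

To {\em insert} $s$ into $L_i$, set $\chi_i^s:=\ell\varepsilon$ and discard $\varepsilon$ of label $s$ at $i$ in each position. Next, for each edge $ij$ with $s\in L_j$, set $\psi^s_{ij}=\psi^s_{ji}:=\varepsilon$ and subtract $2\varepsilon$ from the largest old variable in (\ref{eq:cap}). If that variable is a flow variable $\psi^t_{i'j'}$, discard $2\varepsilon$ of label $t$ at $i'$ in position $1$, and add $2\varepsilon$ to $\chi^t_{j'}$.

The largest old variable is at least $1/(2|\Sigma|+1)\ge3\varepsilon$. So an insertion keeps $z$ positive and feasible, and it changes no sensor. It creates or decreases at most $\ell+10$ variables, each of which ends with a value at least $\varepsilon$. It raises the cost by $O(\ell M\varepsilon)$.

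\paragraph{Maintaining the solution.}
Each variable has a stored value $\tilde z_\kappa$ and a {\em mass} $\omega_\kappa:=w_\kappa\tilde z_\kappa^{-\nu}$. Its price is defined by letting $\beta_\kappa/\mu$ be $\nu\omega_\kappa/\tilde z_\kappa$, rounded with relative error at most $\theta$. We give $H$ to the structure of Theorem~\ref{thm:ds}, with lengths and gradients divided by $\mu$, and with
\[
\Gamma:=\theta^2\nu,\qquad\vartheta:=\theta\nu/(16J).
\]
Here $J=m^{o(1)}$ bounds the number of arcs that involve any one variable. It is computed in Section~\ref{subsub:alg}, along with a bound $N=m^{1+o(1)}$ on the size of $H$. Future nodes of $H$ are present from the start as isolated nodes.

The current solution is $z=z^0+\sum_\alpha\varphi(\alpha)v_\alpha$, where the explicit vector $z^0$ records the initial solution and the insertions. We keep $\bar z:=z^0+\sum_\alpha\bar\varphi(\alpha)v_\alpha$ explicitly. The exact value $z_\kappa$ is obtained by calling Update on the arcs that involve $\kappa$. To {\em reset} $\kappa$ is to set $\tilde z_\kappa:=z_\kappa$, recompute its price, and update these arcs.

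\begin{description}
\item[Weighted barrier algorithm:]
\item[Step 0:] Take the smallest permitted lists. Set all flow variables to $\varepsilon$ and all $\rho_s$ to $1$. Let the vector of meeting variables be $C+2$ times the sum of $v_\alpha$ over all junctions. Determine $\sigma$ and $\chi$ from (\ref{eq:cap}) and (\ref{eq:lab}). Store these values, and close the lists by insertions. Set $\tilde z:=z$, and let $\mu$ be the least power of two with $\mu\ge\cost(z)$.
\item[Step 1:] Call Push. If $H$ is declared balanced, go to Step 3.
\item[Step 2:] While some $\kappa$ has $|\bar z_\kappa-\tilde z_\kappa|>\theta\tilde z_\kappa/2$, {\em refresh} it as follows.
\begin{itemize}
\item If $\kappa$ is not a sensor, reset it.
\item If $\kappa$ is a sensor at node $i$, multiply $w_\kappa$ by $1+\gamma$ and reset $\kappa$. Insert the missing labels of $K_i$ into the lists of the neighbors of $i$. Add the new arcs, and reset every variable created or changed by these insertions.
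\end{itemize}
Then go to Step 1.
\item[Step 3:] If $\mu\le m^{-3}$, output the potential of Theorem~\ref{thm:cert}. Otherwise halve $\mu$ and all prices, update all arcs, and go to Step 2.
\end{description}

\begin{Thm}\label{thm:alg}
The algorithm runs in $m^{1+o(1)}$ time, and every list has $m^{o(1)}$ labels throughout. Its output $p$ satisfies $h(p)>\OPT-1/2$.
\end{Thm}
One minimum cost flow computation makes the output exact, and the degree assumption can be removed.
\begin{Thm}\label{thm:dual}
For every network with $A,C\le m^{O(1)}$ that satisfies {\rm (\ref{eq:cut})}, a half-integral optimal potential with $|p_i|\le(n+2m)A$ for all $i$ can be found deterministically in $m^{1+o(1)}$ time.
\end{Thm}

\subsection{Proofs}\label{sub:proofs}
A {\em route} consists of a junction at a node $i$ for labels $s,t$, and two directed walks ending at $i$, called its {\em halves}. One half uses flow variables of label $s$, and the other uses flow variables of label $t$. A half may have no edge. A {\em loop} is a directed cycle of flow variables with a common label.

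The flow and meeting variables of a feasible $z$ form a nonnegative combination of routes and loops, in which the halves of label $s$ starting at $i$ have total coefficient
\begin{equation}\label{eq:start}
\chi_i^s+[i=s](r(s)+\rho_s).
\end{equation}
To see this, use (\ref{eq:lab}) to decompose the flow of each label into cycles and into paths that end in the variables $\xi$. By (\ref{eq:let}), these paths can be distributed so that each $\eta_i^{b,\Pi}$ and $\zeta_i^{b,\Pi}$ receives its own value from each of the two letters of $\Pi$. Pair the paths received from the two letters.

For a vector $y=(y_i^s,y_i^{b,x})$ indexed by the rows of $\mathsf B$, the {\em reduced cost} of $\kappa$ is $\bar c_\kappa:=\cost(\one_\kappa)-y\cdot\mathsf B\one_\kappa$. It is zero for slack variables, and otherwise as follows:
\[
\begin{array}{c|c|c|c|c}
\psi^s_{ij}&\chi_i^s&\rho_s&\xi_i^{s,b}&\eta_i^{b,\{x,x'\}},\ \zeta_i^{b,\{x,x'\}}\\\hline
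a(ij)-y_i^s+y_j^s&M+y_i^s&y_s^s&y_i^{b,s_b}-y_i^s&-y_i^{b,x}-y_i^{b,x'}
\end{array}
\]
In the next two proofs we give the star a leg for every label in $\Sigma$. Collapsing the additional legs to $0$ increases no distance, so it does not decrease $h$.

\subsubsection{Proof of Lemma~\ref{lem:weak}}
Take $p$ from Lemma~\ref{lem:range}. Put $y_i^s:=\hgt_s(p_i)$ and $y_i^{b,x}:=\max\{\hgt_s(p_i): s\in\Sigma,\ s_b=x\}$. The supply and meeting variables have nonnegative reduced costs. A flow variable on $ij$ has reduced cost at least $-(D(p_i,p_j)-a(ij))^+$. By (\ref{eq:cap}),
\[
\cost(z)=\bar c\cdot z+\sum_sr(s)y_s^s\ge h(p)=\OPT.
\]

For the second claim, flow and slack variables are at most $C$, and $\sum\chi_i^s\le\cost(z)$. Any other variable is at most the total coefficient of the routes. The routes that contain an edge contribute at most $C$. A route with no edge has a half that starts at a node different from its label. By (\ref{eq:start}), such routes contribute at most $\sum\chi_i^s$. \qed

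\subsubsection{Proof of Theorem~\ref{thm:cert}}
Give each arc $\alpha$ the weight $\grad(\alpha)+\len(\alpha)/3$, and its reverse the weight $-\grad(\alpha)+\len(\alpha)/3$. Since $H$ is balanced, there is no negative cycle. A shortest path computation therefore gives a function $\pi$ with
\[
|\grad(\alpha)-\pi(u)+\pi(u')|\le\len(\alpha)/3\qquad\text{for every arc }\alpha:u\to u'.
\]
For each row $R$ of $\mathsf B$, put $y_R:=(\pi(\one_R)-\pi(-\one_R))/2$. Write $\beta_e$ for the price of $\sigma_e$. Averaging the inequalities for the two basic arcs of a variable gives
\begin{align}
&\tfrac23\beta_\kappa\le\bar c_\kappa\le\tfrac43\beta_\kappa&&(\kappa\text{ a supply or meeting variable}),\label{eq:red}\\
&a(e)+\tfrac23\beta_e-\tfrac43\beta_\kappa\le y_i^s-y_j^s\le a(e)+\tfrac43\beta_e&&(\kappa=\psi^s_{ij},\ e=ij).\label{eq:drop}
\end{align}
The three reduced costs in a junction sum to $-y_i^s-y_i^t$. Hence $y_i^s+y_i^t<0$ for distinct $s,t\in L_i$, and at most one label has $y_i^s>0$. If there is such a label, let $p_i$ be the point of $\cT_s$ with $|p_i|=y_i^s$. Otherwise let $p_i:=0$. Since $y_s^s>0$, this is a potential with $|p_s|=y_s^s$. Since $|L_i|\ge2$ and $y_i^t>-M$ for all $t\in L_i$, we have $|p_i|\le M$.

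\begin{Lem}\label{lem:sense}
If $y_i^s>0$ and $j$ is a neighbor of $i$, then $s\in L_j$ and $D(p_i,p_j)\le|y_i^s-y_j^s|$.
\end{Lem}
\begin{proof}
Suppose that $s_b\notin\Pi_{i,b}=\{x,x'\}$ for some $b$. Let $\kappa,\kappa_1,\kappa_2$ be the sensors at $(i,b)$ for $\{x,x'\}$, $\{x,s_b\}$, $\{x',s_b\}$. By (\ref{eq:red}) we have $y_i^{b,s_b}>y_i^s>0$. As $\kappa$ has the least price,
\[
\bar c_\kappa=\bar c_{\kappa_1}+\bar c_{\kappa_2}+2y_i^{b,s_b}>\tfrac23(\beta_{\kappa_1}+\beta_{\kappa_2})\ge\tfrac43\beta_\kappa,
\]
contrary to (\ref{eq:red}). Hence $s\in K_i\subseteq L_j$. If $y_j^s>0$, the distance bound is an equality. Otherwise $|p_j|\le-y_j^s$, and $D(p_i,p_j)\le|p_i|+|p_j|\le y_i^s-y_j^s$.
\end{proof}

For $e=ij$ put $D^*_e:=\max(a(e),D(p_i,p_j))$. If $p_i$ or $p_j$ is nonzero, Lemma~\ref{lem:sense} and (\ref{eq:drop}), applied to both orientations, give
\begin{equation}\label{eq:Dstar}
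D_e^*\le a(e)+\tfrac43\beta_e .
\end{equation}
This also holds if $p_i=p_j=0$. For $\kappa=\psi^s_{ij}$, put $d_\kappa:=y_i^s-y_j^s+\frac43\beta_\kappa$. Then $d_\kappa\ge a(e)+\frac23\beta_e>0$ by (\ref{eq:drop}). Call $\kappa$ {\em low} if $y_i^s\le0$ and $y_j^s\le0$. From (\ref{eq:Dstar}) and Lemma~\ref{lem:sense} we obtain
\begin{equation}\label{eq:low}
D_e^*\le2d_\kappa\ \text{ always},\qquad D_e^*\le d_\kappa+\tfrac43\beta_\kappa\ \text{ if $\kappa$ is not low}.
\end{equation}
For a route, half or loop $P$, let $D^*(P)$ be the sum of $D_e^*$ over its edges, and let $\beta(P)$ be the total price of its flow and meeting variables. Both sums count multiplicities.

\begin{Lem}\label{lem:route}
Let $P$ be a route whose halves, labeled $s$ and $t$, start at $i_0$ and $j_0$. Then $D^*(P)\le y^s_{i_0}+y^t_{j_0}+8\beta(P)$.
\end{Lem}
\begin{proof}
Let the junction be at $i$, and put $g:=-y_i^s-y_i^t>0$. Call the half $Q$ of label $s$ {\em settled} if one of the following holds: (i) $Q$ has no edge; (ii) $y_i^t\le0$; (iii) $y^s$ is positive at the last but one node of $Q$. The definition for the other half is symmetric.

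Suppose that $Q$ is settled. We claim that
\begin{equation}\label{eq:lowsum}
\sum_{\kappa\in Q\text{ low}}d_\kappa\le g+\tfrac43\beta(Q).
\end{equation}
We may assume that $Q$ has a low variable. Let $i'$ be the tail of the first one, so that $y^s_{i'}\le0$. In case (ii) let $i''$ be the last node of $Q$, and in case (iii) the last but one. In both cases $-y^s_{i''}\le g$, and all low variables lie between $i'$ and $i''$. The sum of all $d_\kappa$ on this part of $Q$ is at most $y^s_{i'}-y^s_{i''}+\frac43\beta(Q)$. As every $d_\kappa$ is positive, (\ref{eq:lowsum}) follows. With (\ref{eq:low}) it gives
\[
D^*(Q)\le\sum_{\kappa\in Q}\bigl(d_\kappa+\tfrac43\beta_\kappa\bigr)+\sum_{\kappa\in Q\text{ low}}d_\kappa\le y^s_{i_0}-y_i^s+g+4\beta(Q).
\]
By (\ref{eq:red}), $3g$ is at most four times the total price of the junction. Adding the bounds for the two halves, we get
\begin{equation}\label{eq:settled}
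D^*(P)\le y^s_{i_0}+y^t_{j_0}+4\beta(P)\qquad\text{if both halves are settled.}
\end{equation}

Now suppose that a half, say $Q$, is not settled. Then $y_i^t>0$ and $Q$ has an edge. Walk backward along $Q$ until reaching either its start or a node with $y^t\le0$, and call the node reached $i^*$. By Lemma~\ref{lem:sense}, each node visited has $t$ in its list. Reverse the traversed part of $Q$, give it the label $t$, and move the junction to $i^*$. The resulting route $P'$ has the same edges and starting nodes as $P$. Its half of label $s$ satisfies (i) or (ii), and its half of label $t$ satisfies (iii).

The change from $P$ to $P'$ is a unit circulation in $H$. It runs backward through the old junction, backward along slides from $u_i^{st}$ to $u_{i^*}^{st}$, and forward through the new junction. Slides and junctions have cost zero. So this circulation has gradient $\beta(P)-\beta(P')$ and length at most $\beta(P)+\beta(P')$. Since $H$ is balanced, $\beta(P')\le2\beta(P)$. Apply (\ref{eq:settled}) to $P'$.
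\end{proof}

For a loop $P$, (\ref{eq:low}) gives $D^*(P)\le\frac83\beta(P)$. Let $z$ be feasible. Summing over its routes and loops and using (\ref{eq:start}), we obtain
\[
\sum_e(c(e)-\sigma_e)D_e^*\le\sum\chi_i^sy_i^s+\sum_s(r(s)+\rho_s)y_s^s+8\sum\nolimits'\beta_\kappa z_\kappa,
\]
where $\sum'$ runs over the flow and meeting variables. Therefore
\begin{align*}
\cost(z)-h(p)&=\sum_e(c(e)-\sigma_e)D_e^*+\sum_e\sigma_e(D_e^*-a(e))+M\sum\chi_i^s-\sum_sr(s)y_s^s\\
&\le8\sum\nolimits'\beta_\kappa z_\kappa+\sum_e\sigma_e(D_e^*-a(e))+\sum\chi_i^s(M+y_i^s)+\sum_s\rho_sy_s^s .
\end{align*}
By (\ref{eq:red}) and (\ref{eq:Dstar}), this is at most $8\,\beta\cdot z$. \qed

\subsubsection{Proof of Theorem~\ref{thm:alg}}\label{subsub:alg}
Since the lists contain the constant words, every meeting variable occurs in a junction. Also $r(s)\le C$. Hence Step 0 gives a feasible solution with all entries at least $\varepsilon$. As $\varepsilon^{-\nu}=2$, the value $\Phi_0$ of $\Phi$ after Step 0 satisfies
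\[
\Phi_0\le1+2\sum_\kappa w_\kappa=m^{1+o(1)}\le m^2.
\]
The initial $\mu$ is at most $m^{c_0}$, for a constant $c_0$ independent of $c_1$. So for large $c_1$ there are at most $\Lambda/32$ halvings. The set $K_i$ changes only when a sensor at $i$ is refreshed, so the lists are closed at every call to Push.

We prove, by induction over the pushes, refreshes and halvings, that $z$ stays positive and feasible and that
\begin{equation}\label{eq:inv}
\Phi\le2\Phi_0-4\gamma T,
\end{equation}
where $T$ counts the circulations added so far.

\paragraph{Consequences of the induction hypothesis.}
We have $\cost(z)\le\OPT+2m^{c_0+2}$. By Lemma~\ref{lem:weak}, for large $c_1$, all past and present values of variables are at most $2^\Lambda$. Hence $\omega_\kappa\ge w_\kappa/2$. The same lemma shows that the first term of $\Phi$ is nonnegative, so $w_\kappa z_\kappa^{-\nu}\le2m^2$. Thus $z_\kappa\ge2^{-O(\log^2m)}$, and polylogarithmically many bits suffice for the prices.

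It also follows that $w_\kappa\le4m^2$. So each sensor is refreshed $O(\gamma^{-1}\log m)$ times. A node has at most three neighbors, each with at most $\ell4^\ell$ sensors, and a refresh adds at most $2^\ell$ labels to its list. Every list therefore has size at most
\[
\bar L=O(\ell\,8^\ell\gamma^{-1}\log m)=m^{o(1)}.
\]
We can take $J=O(\bar L^2)$ and $N=O(m\ell\bar L^2)\le m^2$. These bounds do not depend on $\vartheta$.

An arc involving $\kappa$ has scaled length at least $\beta_\kappa/\mu\ge\nu/(4\tilde z_\kappa)$. By Theorem~\ref{thm:ds} and the choice of $\vartheta$,
\begin{equation}\label{eq:track}
|z_\kappa-\bar z_\kappa|\le\theta\tilde z_\kappa/4.
\end{equation}
So $|z_\kappa-\tilde z_\kappa|\le\theta\tilde z_\kappa$ at every call to Push, while $|z_\kappa-\tilde z_\kappa|>\theta\tilde z_\kappa/4$ whenever $\kappa$ is about to be refreshed.

\paragraph{Pushes.}
Suppose that a push changes $z$ by $\dot z$. Then
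\[
\frac{\cost(\dot z)-\beta\cdot\dot z}{\mu}\le-\theta^2\nu,\qquad\sum_\kappa\frac{\beta_\kappa|\dot z_\kappa|}{\mu}\le\tau(m^2)\theta^2\nu=\frac{\theta\nu}{20}.
\]
The second inequality implies
\begin{equation}\label{eq:move}
\sum_\kappa\omega_\kappa|\dot z_\kappa|/\tilde z_\kappa\le\theta/4.
\end{equation}
In particular $|\dot z_\kappa|\le\theta\tilde z_\kappa$. Along the step each variable stays within $2\theta\tilde z_\kappa$ of $\tilde z_\kappa$, so it stays positive. In this range the derivative of $w_\kappa z_\kappa^{-\nu}$ differs from $-\beta_\kappa/\mu$ by at most $10\theta\beta_\kappa/\mu$. Hence the change in $\Phi$ is at most $-\theta^2\nu+10\theta\cdot\theta\nu/20=-8\gamma$.

\paragraph{Refreshes.}
Between two resets of $\kappa$, its mass and stored value are constant, and $z_\kappa$ changes only by pushes. Before $\kappa$ is refreshed, these pushes contribute more than $\omega_\kappa\theta/4$ in total to the $\kappa$-term of (\ref{eq:move}). So the sum, over all refreshes so far, of the mass of the refreshed variable just before the refresh is at most $T$.

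Only the refresh of a sensor $\kappa$ changes $\Phi$. Raising its weight adds $\gamma w_\kappa z_\kappa^{-\nu}\le2\gamma\omega_\kappa$. Since $\mu\ge m^{-3}/2$ and $c_1$ is large, an insertion raises the cost by at most $\mu$. It therefore raises $\Phi$ by at most $1+2(\ell+10)\le23\ell$. There are at most $3\cdot2^\ell$ insertions, and together they add at most $\gamma W\le2\gamma\omega_\kappa$. Thus all refreshes so far have raised $\Phi$ by at most $4\gamma T$.

\paragraph{Halvings.}
In Step 3, Theorem~\ref{thm:cert} gives a potential $p$ with
\begin{equation}\label{eq:gap}
\cost(z)-h(p)\le8\,\beta\cdot z\le16\mu\nu\sum_\kappa w_\kappa z_\kappa^{-\nu}\le32\mu\nu\Phi_0.
\end{equation}
Halving $\mu$ raises $\Phi$ by $(\cost(z)-\OPT)/\mu\le32\nu\Phi_0$. All halvings together add at most $\Phi_0$.

The three estimates give $\Phi\le\Phi_0-8\gamma T+4\gamma T+\Phi_0$, which is (\ref{eq:inv}).

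\paragraph{Running time and output.}
Since $\Phi\ge0$, we have $T\le\Phi_0/(2\gamma)=m^{1+o(1)}$. Masses are at least $1/2$, so there are at most $2T$ refreshes. Each takes $m^{o(1)}$ operations, and each of the $O(\log m)$ halvings takes $O(N)$. A returned value of $\varphi$ changes at most three entries of $\bar z$, and only these need to be tested in Step 2. As $\Gamma/\vartheta=m^{o(1)}$, Theorems~\ref{thm:flow} and~\ref{thm:ds} bound the total time by $m^{1+o(1)}$. At termination, Lemma~\ref{lem:weak} and (\ref{eq:gap}) give $\OPT-h(p)\le32/m<1/2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:dual}}
Replace each node of degree $d>3$ by a path on $d$ copies, and attach one of its edges to each copy. The path edges have cost $0$ and capacity $C$. One copy represents the node, and is a terminal if the node was. Condition (\ref{eq:cut}) is preserved, and copying a potential to the new network preserves $h$. Conversely, move all copies to the position of their representative. The penalty of each path vanishes, and it pays for the increase on the attached edges, whose total capacity is at most $C$. So it suffices to solve the new network, which has at most $n+2m$ nodes.

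Let $p$ be given by Theorem~\ref{thm:alg}. Assign to each node a leg containing $p_i$, each terminal receiving its own leg. Over real vectors $t^+,t^-$ with $0\le t_i^+-t_i^-\le2M$, maximize
\[
\hat h:=\sum_sr(s)(t_s^+-t_s^-)-\sum_{ij\in E}c(ij)g_{ij},
\]
where
\[
g_{ij}:=\begin{cases}(|t_i^+-t_j^+|-a(ij))^++(|t_i^--t_j^-|-a(ij))^+&\text{if $i,j$ have the same leg},\\(t_i^+-t_j^--a(ij))^++(t_j^+-t_i^--a(ij))^+&\text{otherwise}.\end{cases}
\]
This is the dual of a minimum cost flow problem with integer data and $O(m)$ arcs. By Theorem~\ref{thm:flow}, we get an integral maximizer from an optimal flow and distances in its residual network. The choice $t_i^\pm=\pm|p_i|$ shows that the maximum is at least $2h(p)$.

Let $p'_i$ be the point of the leg of $i$ with $|p'_i|=(t_i^+-t_i^-)/2$. By convexity, $2h(p')\ge\hat h\ge2h(p)>2\,\OPT-1$. Both $2h(p')$ and $2\,\OPT$ are integers, so $p'$ is optimal. \qed

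\section{Minimum cost multiflow}\label{sec:mf}
A {\em multiflow} $f$ is a family of paths $P$ between distinct terminals, with weights $\lambda(P)\ge0$. Let $f(e)$ be the total weight of the paths through the edge $e$, and $f(s)$ that of the paths with an end at $s$. The cost of $f$ is $a_f:=\sum_ea(e)f(e)$. It is {\em half-integral} if all $2\lambda(P)$ are integers. We keep the problem names of~\cite{Hir}.
\begin{description}
\item[(N)] Minimize $a_f$ subject to $f(e)\le c(e)$ $(e\in E)$ and $f(s)\ge r(s)$ $(s\in S)$.
\item[(L)] Minimize $\sum_ea(e)x(e)$ subject to $0\le x\le c$, and $x(\delta X)\ge r(s)$ whenever $X\cap S=\{s\}$.
\item[(MCMF)] Minimize $a_f$ among the multiflows of largest total weight with $f(e)\le c(e)$ $(e\in E)$.
\end{description}
Problems (N) and (L) are feasible exactly when (\ref{eq:cut}) holds. In that case both have half-integral optima of value $\OPT$, and $(f(e))_{e\in E}$ solves (L) whenever $f$ solves (N); see~\cite{Fuk} and~\cite[Lemma 3.3, Theorem 3.4 and Proposition 3.6]{Hir}.

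An explicit list of paths can have length $\Omega(nm)$ even for $k=2$, so we represent multiflows by edge flows. Name the terminals by binary strings of length $\lceil\log_2k\rceil$. A multiflow in {\em compact form} consists of one acyclic single-commodity flow for each bit, from the terminals where that bit is $0$ to those where it is $1$. Any path decomposition of these flows is a multiflow, and $f(e)$ and $f(s)$ do not depend on the decomposition. The paths can be listed, if desired, in additional time linear in the size of the flows and of the list.

Our main result is the following.
\begin{Thm}\label{thm:main}
A deterministic algorithm finds half-integral optimal solutions of {\rm (N)}, {\rm (L)} and {\rm (MCMF)}, or detects infeasibility, in
\[
m^{1+o(1)}\log^2(nAC)
\]
time. Multiflows are returned in compact form.
\end{Thm}
Section~\ref{sub:cover} recovers a multiflow from an optimal potential. Sections~\ref{sub:cap} and~\ref{sub:cost} remove the bounds on $C$ and on $A$, and complete the proof. Section~\ref{sub:rem} contains some remarks.

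\subsection{Duality and double covering network}\label{sub:cover}
For a potential $p$ and an edge $e=ij$, write $D_e:=D(p_i,p_j)$. For an $(s,t)$-path $P$, put ${\rm ex}(P):=\sum_{e\in P}D_e-|p_s|-|p_t|\ge0$. Every multiflow $f$, feasible or not, satisfies the following identity, which is used in~\cite[Lemma 3.7]{Hir}:
\begin{equation}\label{eq:cs}
\begin{split}
a_f-h(p)={}&\sum_e(c(e)-f(e))(D_e-a(e))^++\sum_ef(e)(a(e)-D_e)^+\\&+\sum_P\lambda(P)\,{\rm ex}(P)+\sum_s(f(s)-r(s))|p_s|.
\end{split}
\end{equation}
So a feasible $f$ and a potential $p$ are both optimal exactly when all terms vanish.

We also use path decomposition by dynamic trees~\cite{ST}. It splits an integral acyclic flow on $N$ arcs into $O(N)$ paths with integer weights in $O(N\log N)$ time. The paths are not listed. For each of them we learn its ends and weight, and can add a multiple of it to any of $O(\log k)$ edge vectors in polylogarithmic amortized time.

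\begin{Lem}\label{lem:primal}
Suppose that all costs are positive. Given an optimal potential, a half-integral optimal multiflow in compact form can be found in $m^{1+o(1)}\log(nC)$ time.
\end{Lem}
\begin{proof}
Move to $p_s$ every point of $\cT_s$ that lies beyond $p_s$. This preserves optimality. Consider the double covering network $\mathcal D_p$ of~\cite[Section 3.2]{Hir}. By~\cite[Proposition 3.8]{Hir} it has a feasible circulation, and an integral one yields a half-integral optimal multiflow as follows. Delete the terminal arcs $s^-s^+$, decompose the remaining acyclic flow into paths, project these to the original network, and halve their weights.

For each nonterminal $i$ with $p_i=0$, the network $\mathcal D_p$ has nodes $i^{s\pm}$ and uncapacitated arcs $i^{s+}i^{t-}$ for all $s\neq t$. It has only $O(m)$ other arcs. Omit the nodes $i^{s\pm}$ that meet none of those other arcs. Replace the arcs $i^{s+}i^{t-}$ by a new node for each bit position $b$ and bit value $x$. This node has an uncapacitated arc from each $i^{s+}$ for which bit $b$ of $s$ is $x$, and one to each $i^{t-}$ for which bit $b$ of $t$ is not $x$. These nodes join $i^{s+}$ to $i^{t-}$ exactly when $s\ne t$.

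We obtain an equivalent network with $O(m\log k)$ arcs. Find an integral circulation by Theorem~\ref{thm:flow}, and decompose it by dynamic trees. Add each projected path, suitably directed, to the flow of a bit in which its ends differ. The resulting flows are acyclic, since removing a cycle would lower the cost.
\end{proof}

\subsection{Capacity scaling}\label{sub:cap}
\begin{Prop}\label{prop:cap}
Suppose that {\rm (\ref{eq:cut})} holds, all costs are positive, and $A\le m^{O(1)}$. Then a half-integral optimal potential can be found in $m^{1+o(1)}\log(nC)$ time.
\end{Prop}
\begin{proof}
For $l=\lceil\log_2C\rceil,\dots,0$ we find a half-integral optimal potential and multiflow for the capacities $\lceil c/2^l\rceil$ and demands $\lfloor r/2^l\rfloor$. All these instances satisfy (\ref{eq:cut}). The first is solved by Theorem~\ref{thm:dual} and Lemma~\ref{lem:primal}.

Consider a later instance, and denote its data again by $c,r$. Let $f$ be twice the preceding optimal multiflow, and let $p'$ be the preceding potential. Then $f$ is integral, and $f,p'$ are optimal for data $c',r'$ with $c\le c'\le c+1$ and $r-1\le r'\le r$. Put
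\[
M':=(n+2m)A,\qquad Z:=2(2m+k)M'+1.
\]
Decompose $f$ into $O(m\log k)$ paths. Write $f=f_0+f_1$, where $f_1$ has the weights $\min(\lambda(P),Z)$. Define a polynomially bounded instance by
\[
c^\circ(e):=\min\bigl(c(e)-f_0(e),\,f_1(e)+Z\bigr),\qquad r^\circ(s):=(r(s)-f_0(s))^+ .
\]
Then $c^\circ(e)\ge f_1(e)-1$ and $r^\circ(s)\le f_1(s)+1$. Every path of $f_0$ has weight $Z$ in $f_1$, and it follows that $c^\circ\ge1$.

We check the cut condition. Let $X\cap S=\{s\}$. Suppose first that some edge of $\delta X$ has $c^\circ(e)=f_1(e)+Z$, or that some path $P$ of $f_0$ crosses $\delta X$ more than $[s\text{ is an end of }P]$ times. Then $c^\circ(\delta X)\ge f_1(s)+Z-m\ge r^\circ(s)$. Otherwise $c^\circ(\delta X)=c(\delta X)-f_0(s)$, which is nonnegative and at least $r(s)-f_0(s)$.

Solve this instance by Theorem~\ref{thm:dual} and Lemma~\ref{lem:primal}, obtaining $p$ and $f_2$. Consider (\ref{eq:cs}) for $f_1$ and the data $c^\circ,r^\circ$. At $p'$ every term is nonpositive, because $f$ and $p'$ are optimal for $c',r'$. Hence the sum is also nonpositive at the optimal potential $p$. All its coefficients are at least $-1$, and $|p_i|\le M'$, so its negative terms total more than $-Z/2$. As $p$ is half-integral, every term with coefficient at least $Z$ vanishes. This gives three facts about $p$:
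\begin{itemize}
\item each path $P$ of $f_0$ has ${\rm ex}(P)=0$, and its edges have $D_e\ge a(e)$;
\item if $D_e>a(e)$, then $c^\circ(e)=c(e)-f_0(e)$;
\item if $p_s\ne0$, then $r^\circ(s)=r(s)-f_0(s)$, since otherwise $r^\circ(s)=0$ and $f_1(s)\ge Z$.
\end{itemize}
The multiflow $f_0+f_2$ is feasible for $c,r$. By these facts and the optimality of $f_2$, all its terms in (\ref{eq:cs}) vanish. Thus it and $p$ are optimal. Its compact form is the sum of those of $f_0$ and $f_2$, which is acyclic by optimality. Each round takes $m^{1+o(1)}$ time.
\end{proof}

\subsection{Cost scaling}\label{sub:cost}
Let $t=(t_i)_{i\in V}$ be nonnegative, and let $G>0$. Sort the distinct numbers among $0$ and the $t_i$, and shorten to $G$ every gap longer than $G$. We call the resulting vector the {\em $G$-compression} of $t$. Its entries are at most $nG$. The following is a constructive proximity statement, in the spirit of the proximity theorem of~\cite{Hir}.

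\begin{Lem}\label{lem:prox}
Let $p$ and $q$ be optimal for costs $a'$ and $a$, respectively, where $\|a-a'\|_\infty\le1$. Let $t'$ be the $1$-compression of $t_i:=D(p_i,q_i)$. Let $q'_i$ be the point of the segment $[p_i,q_i]$ at distance $t'_i$ from $p_i$. Then $q'$ is optimal for $a$.
\end{Lem}
\begin{proof}
Let $X$ be the set of nodes whose $t_i$ lies above a given gap longer than $1$. For $i\in X$, move $p_i$ and $q_i$ toward each other by a common small amount. The changes in the terminal terms of the two objectives cancel.

Suppose that $D(p_i,p_j)$ increases for an edge $ij$. We claim that $D(q_i,q_j)>D(p_i,p_j)+1$, and that $D(q_i,q_j)$ decreases by the same amount. If $i,j\in X$, then $q_i,p_i,p_j,q_j$ lie on a segment in this order, and the claim follows. If $i\in X$ and $j\notin X$, then $p_i\in[p_j,q_i]$ and $t_i>t_j+1$. So $D(q_i,q_j)\ge D(p_i,p_j)+t_i-t_j>D(p_i,p_j)+1$. Also $q_i\notin[p_j,q_j]$, so moving $q_i$ toward $p_i$ moves it toward $q_j$. This proves the claim.

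If the penalty of $ij$ at $p$ increases, then $D(p_i,p_j)\ge a'(ij)$. By the claim, $D(q_i,q_j)>a(ij)$, and the penalty at $q$ decreases equally. The same holds with $p$ and $q$ exchanged. So the sum of the two objectives does not decrease, and the moved $q$ is optimal. Keep $p$ and replace $q$ by the moved potential. The set of optimal potentials is closed, so we can continue until the gap has length $1$. Treat each gap in turn.
\end{proof}

\begin{Prop}\label{prop:cost}
If {\rm (\ref{eq:cut})} holds and all costs are positive, a half-integral optimal potential can be found in $m^{1+o(1)}\log(nA)\log(nC)$ time.
\end{Prop}
\begin{proof}
We solve the problem for the costs $\lceil a/2^l\rceil$, $l=\lceil\log_2A\rceil,\dots,0$, with one call to Proposition~\ref{prop:cap} each. In the first round all costs are $1$. In a later round, denote the costs by $a$. Doubling the preceding solution gives an integral potential $p$ that is optimal for costs $a'$ with $\|a-a'\|_\infty\le1$.

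Put $R:=n+1$. Obtain $\bar p$ from $p$ by applying the $4R$-compression to $(|p_i|)_i$ and keeping the legs. Write $D_e$ and $\bar D_e$ for the distances under $p$ and $\bar p$. If they differ, then $\bar D_e\ge4R$. Define
\[
\bar a(e):=\bar D_e+\max\bigl(-2R,\min(2R,\,a(e)-D_e)\bigr),
\]
and define $\bar a'$ from $a'$ in the same way. These costs are positive integers of size $O(n^2)$, and $\|\bar a-\bar a'\|_\infty\le1$.

Identify the ball of radius $R$ about $p_i$ with the one about $\bar p_i$. If $p_i=\bar p_i$, use the identity. Otherwise both balls lie inside one leg, and we use translation. For $q$ in the product of these balls, the identification preserves each $\hgt_s(q_i)-\hgt_s(p_i)$ and the property of being a potential.

It also preserves $D(q_i,q_j)-D(p_i,p_j)$. This is clear if no shortened gap lies between $p_i$ and $p_j$. Otherwise one of the two points, say $p_j$, lies beyond such a gap on a leg $\cT_s$. Then $D(q_i,q_j)=\hgt_s(q_j)-\hgt_s(q_i)$ both before and after the identification.

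The differences $D(q_i,q_j)-D(p_i,p_j)$ lie in $[-2R,2R]$. Hence the objectives for $a$ and $\bar a$ differ by a constant on the product of the balls, and so do those for $a'$ and $\bar a'$. The metric of a tree is convex along pairs of geodesics~\cite{DFL}, so every local maximizer of $h$ is a global one. Therefore $\bar p$ is optimal for $\bar a'$.

Solve the problem for $\bar a$ by Proposition~\ref{prop:cap}. Lemma~\ref{lem:prox} turns the solution into a half-integral optimum each of whose points is within $n<R$ of the corresponding point of $\bar p$. Its counterpart near $p$ is a local maximizer for $a$, and hence is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r^*(s)$ be the least capacity of a cut separating $s$ from the other terminals. All these values are found by maximum flow computations of total size $O(m\log k)$~\cite{LP,AKT}. Condition (\ref{eq:cut}) says that $r\le r^*$, so feasibility can be tested. Every multiflow within the capacities has $f(s)\le r^*(s)$, and the largest total weight is $\frac12\sum_sr^*(s)$~\cite{Lov76,Cher77}. Hence (MCMF) is the case $r=r^*$ of (N). It remains to solve a feasible instance of (N).

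As in~\cite{Kar94,Hir}, replace each zero cost by $1$ and multiply the other costs by $2C+1$. The new cost of a feasible $f$ is $(2C+1)a_f$ plus a number in $[0,C]$. The original problem has a half-integral optimum, and $2a_f$ is an integer for half-integral $f$. So a half-integral optimum for the new costs is optimal for $a$. The new costs are positive and at most $(2C+1)A$. Apply Proposition~\ref{prop:cost} and then Lemma~\ref{lem:primal}.
\end{proof}

\subsection{Additional remarks}\label{sub:rem}
The integer version of (L) is the capacitated terminal backup problem. Rounding up a half-integral optimum gives a $2$-approximate solution~\cite{Fuk}, which is now available within the time of Theorem~\ref{thm:main}. Fukunaga's $4/3$-approximation needs an optimum with further properties, and we do not claim this running time for it.

Our algorithm is a barrier method and is not strongly polynomial. Its bound is quadratic in the length of the numbers, whereas the bound of~\cite{Hir} is linear in it. The latter can therefore still be smaller when the numbers have about $kn$ bits or more.

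\end{document}
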